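# Rank selection without shadowing via cross-fitting and sign flipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel analysis chooses the number of principal components by comparing the singular values of a data matrix with those of a randomized copy. It has two weaknesses. A strong component inflates the randomized copy and hides weaker components, an effect called shadowing. Also, its finite-sample error guarantee covers only data with no signal. This paper removes both weaknesses. We predict each block of the matrix from the other blocks and flip the signs of the residuals. For every signal and every noise matrix with independent symmetric entries, the resulting estimator exceeds the true rank with probability at most a prescribed level. This requires no condition on moments, variances or dimensions. For delocalized signals and noise with no dominant entry, the estimator also finds every component above $1+o(1)$ times the spectral norm of the noise. The other components may be arbitrarily strong, and the rank may grow almost linearly in the dimension. In white Gaussian noise the estimator reaches the optimal detection threshold. A companion result treats bounded asymmetric noise.

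## 1 Introduction

Every use of principal component analysis requires a decision on how many components to keep. In a gene expression matrix, one component may record sequencing depth and dwarf those that separate cell types. In a panel of asset returns, a market factor may dwarf the sector factors. In both examples the noise level is unknown and changes from entry to entry.

Parallel analysis is a standard way to make this decision. Horn [1] compared the observed spectrum with that of simulated noise, and Buja and Eyuboglu [2] replaced simulation by permutation. Dobriban [3] proved that permutation finds the *perceptible* components, those whose singular values lie above the spectral norm of the noise, under suitable invariance conditions. Hong, Sheng and Dobriban [4], the work closest to ours, used random sign flips to allow a different variance in every entry. They proved finite-sample type I error control under pure noise, and consistency when flipping makes the signal negligible.

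The last condition fails for strong components. Permutations and flips preserve the energy of the signal and spread it over the spectrum, which raises the threshold and shadows weaker components [3]. Dobriban and Owen [5] proposed subtracting the selected components, and analysed this deflation asymptotically for variances that depend only on the column. A recent account still lists shadowing as a weakness of the deflated and sign-flip methods [6].

Other approaches obtain guarantees from more structure. Exact tests exist for white Gaussian noise [7]. Eigenvalue differences [8], bulk matching [9] and residual subsampling [10] are justified asymptotically under regularity conditions. Another line of work equalizes the noise before thresholding [11, 12]. Bi-cross-validation [13, 14] chooses the rank that best predicts held-out blocks.

This leaves a basic question. Can one method control over-selection in finite samples, at every rank and for all symmetric noise distributions, and still find all perceptible components without shadowing? We know of no earlier method with both properties. We construct one that runs in polynomial time.

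- **A distribution-free guarantee at every rank.** We obtain simultaneous lower confidence bounds for all singular values of the signal, and hence for its rank (Theorem 1).
- **No shadowing, at the sharp threshold.** The threshold is within a factor $1+o(1)$ of the noise norm, under conditions that do not involve the singular values of the signal (Theorem 2). In white Gaussian noise, no valid method has a lower detection threshold (Proposition 1).
- **Asymmetric noise.** After a small inflation, the threshold is valid for all independent, centered, bounded noise (Theorem 3).

Section 2 sets up the model and Section 3 describes the estimator. Section 4 states the results and examines their assumptions. Section 5 concludes, and Appendix A contains the proofs.

**Notation.** For a matrix $W$, we write $\sigma_j(W)$ for its $j$-th singular value. Its spectral and Frobenius norms are $\|W\|$ and $\|W\|_F$, and its largest absolute entry is $\|W\|_{\max}$. Submatrices are written $W_{IJ}$, and $\circ$ is the entrywise product. The truncated pseudoinverse $W^\dagger_\lambda$ inverts the singular values above $\lambda$ and discards the rest. A *sign matrix* has independent uniform $\pm1$ entries. The letters $c,C$ denote positive absolute constants that may change between lines.

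## 2 Signal-plus-noise model

We observe
$$Y=S+N\in\mathbb R^{n\times p},\qquad n,p\ge2,$$
and want to estimate $r=\operatorname{rank}(S)$. Put $d=n+p$. We use two noise models.

**Assumption 1 (sign symmetry).** $N=\eta\circ A$, where $A$ has nonnegative entries and $\eta$ is a sign matrix independent of $(S,A)$.

This includes every fixed signal with independent symmetric noise entries, even without a finite mean. The magnitudes $A_{ij}$ may also depend on each other and on the signal.

**Assumption 2 (bounded noise).** $S$ is deterministic. The entries of $N$ are independent and centered, and $|N_{ij}|\le M$.

This includes matrices of independent Bernoulli variables. Conditionally on $(S,A)$, Assumption 1 implies Assumption 2 with $M=\|N\|_{\max}$.

Following [3], we measure power by the number of perceptible components,
$$r_\gamma=\#\{j:\sigma_j(Y)>(1+\gamma)\|N\|\},\qquad\gamma>0 .$$
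Weyl's inequality gives $r_\gamma\le r$.

Power also depends on how widely the signal is spread. Let $S=U\Sigma V^\top$ be a compact singular value decomposition. Let $\delta$ be the largest Euclidean norm of a row of $U$ or $V$, with $\delta=0$ if $S=0$. For evenly spread singular vectors, $\delta^2$ is of order $r/\min(n,p)$.

## 3 Cross-fitted parallel analysis algorithm

The method rests on a fact about a single entry. Suppose that we predict $Y_{ij}$ without looking at it. The residual is $\eta_{ij}A_{ij}+D_{ij}$, where the prediction error $D_{ij}$ is independent of $\eta_{ij}$. Averaging over that sign gives
$$\tfrac12|A_{ij}+D_{ij}|+\tfrac12|A_{ij}-D_{ij}|\ \ge\ A_{ij}.$$
On average, then, a held-out residual is at least as large as the noise, however poor the prediction. We can therefore try many predictions and keep the one that gives the smallest threshold.

We use the block predictor of Gabriel [13] and Owen and Perry [14]. Split the rows into two groups and the columns into two groups. For each of the four blocks $I\times J$ and each $\lambda\ge0$, set
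$$\widehat S^\lambda_{IJ}=Y_{IJ^c}\,(Y_{I^cJ^c})^\dagger_\lambda\,Y_{I^cJ},\qquad R^\lambda=Y-\widehat S^\lambda, \tag{1}$$
with empty products equal to zero.

A few very large noise entries could be predicted by luck. To protect against this, the algorithm discounts singular vectors that put much of their weight on a few rows.

> **Algorithm 1: Cross-fitted parallel analysis**
>
> **Input:** data $Y$ and level $\alpha\in(0,1)$.
>
> 1. Set $L=\log(8d/\alpha)$ and $\ell=4\lceil 2L\rceil$.
> 2. Split the rows and the columns by independent fair coins. Draw an independent sign matrix $\varepsilon$.
> 3. Compute $\widehat\tau=\min_{\lambda\ge0}\big\{\|\varepsilon\circ R^\lambda\|+9\sqrt L\,\|R^\lambda\|_{\max}\big\}$.
> 4. For $j\le\min(n,p)$, let $\widehat U_j$ contain the top $j$ left singular vectors of $Y$. Let $h_j$ be the sum of its $\min(\ell,n)$ largest squared row norms.
> 5. Set $\widehat s_j=\sigma_j(Y)\sqrt{(1-h_j)_+}-\widehat\tau$.
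>
> **Output:** $\widehat r=\max\{j:\widehat s_j>0\}$, with $\max\emptyset=0$.

As $\lambda$ varies, each block has at most $d$ distinct predictions. The four blocks have at most $2\min(n,p)\le d$ singular values in total, so there are at most $d+1$ distinct matrices $R^\lambda$. Computing each spectral norm from scratch gives a total cost of $O(np\min(n,p)^2)$ operations. The level $\alpha$ is the only input besides the data.

## 4 Theoretical analysis

We first show that the threshold dominates the noise outside a few rows.

**Lemma 1.** *Under Assumption 1, the following holds with probability at least $1-\alpha$. There is a coordinate projection $\Pi$, which sets at most $\ell$ rows to zero, such that $\|\Pi N\|\le\widehat\tau$.*

The factor $\sqrt{(1-h_j)_+}$ pays for these unknown rows.

**Theorem 1 (validity).** *Under Assumption 1, for all $n,p\ge2$ and every signal,*
$$\mathbb P\big(\sigma_j(S)\ge\widehat s_j\text{ for all }j\le\min(n,p)\big)\ge1-\alpha .$$
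*In particular, $\mathbb P(\widehat r>r)\le\alpha$.*

The proof uses only the number of candidate predictions and the fact that each ignores its own block. Any other learner with these properties could replace (1).

For power, one value of $\lambda$ must remove the signal accurately. Under Assumption 2, suppose that $\nu=\mathbb E\|N\|$ is positive and define
$$\rho=\delta+\frac{M\sqrt{r+L}}{\nu}.$$

**Lemma 2.** *Under Assumption 2, if $\rho\sqrt L\le c$, then with probability at least $1-\alpha/2$,*
$$\widehat\tau\le\|\varepsilon\circ N\|+C\rho\nu .$$

**Theorem 2 (no shadowing).** *Under Assumption 2, let $\gamma\in(0,1]$ and suppose that $\rho\le c\gamma^3L^{-3/2}$. Then with probability at least $1-\alpha$,*
$$\widehat\tau\le(1+\gamma)\|N\|\qquad\text{and}\qquad\widehat r\ge r_{2\gamma}.$$

The quantity $\rho$ does not involve $\Sigma$. A barely perceptible component is therefore found even next to components of arbitrarily large strength. The variance profile enters only through $\nu$.

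The next result replaces symmetry by boundedness in the validity guarantee.

**Theorem 3 (asymmetric noise).** *Under Assumption 2, for every signal and every $\gamma\in(0,1]$, with probability at least $1-\alpha$,*
$$\|N\|\le(1+\gamma)\widehat\tau+CML^2/\gamma^2 .$$
*On this event, at most $r$ singular values of $Y$ exceed the right-hand side.*

**Corollary 1.** *Let $d\to\infty$ and $\alpha=1/d$.*

1. *Under Assumption 1, suppose that*
$$\Big(\delta+\frac{\|N\|_{\max}\sqrt{r+\log d}}{\|N\|}\Big)\log^{3/2}d\to0\quad\text{in probability}. \tag{2}$$
*Then $\mathbb P(r_\gamma\le\widehat r\le r)\to1$ for every fixed $\gamma>0$.*
2. *Under Assumption 2, if $\rho\log^{3/2}d\to0$, then $\widehat\tau/\|N\|\to1$ in probability.*

To illustrate (2), take $p\asymp n$ and independent symmetric noise whose average variance is bounded below. If the entries are uniformly sub-Gaussian and $\delta^2=O(r\log n/n)$, then (2) allows any rank $r=o(n/\log^4n)$. If $r$ is fixed and $\delta\log^{3/2}n\to0$, uniformly bounded moments of some order above four suffice.

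The distribution-free guarantee costs nothing to first order in the classical Gaussian model.

**Proposition 1 (optimal threshold).** *Let $N$ have independent standard normal entries.*

1. *Suppose that $p/n\to y\in(0,\infty)$, that $r\ge1$ is fixed, and that $\delta\log^{3/2}d\to0$. If $\liminf\sigma_r(S)/(np)^{1/4}>1$, then Algorithm 1 with $\alpha=1/d$ satisfies $\mathbb P(\widehat r=r)\to1$.*
2. *Let $\widetilde r$ be any estimator with $\mathbb P(\widetilde r>\operatorname{rank}S)\le\alpha$ for all $S$ under this noise. Fix $S_0$ and $0<\theta<(np)^{1/4}$. Let $u$ and $v$ be independent and uniform on $\{\pm n^{-1/2}\}^n$ and $\{\pm p^{-1/2}\}^p$. For the signal $S_0+\theta uv^\top$,*
$$\mathbb P(\widetilde r>\operatorname{rank}S_0)\le\sqrt\alpha\,\big(1-\theta^4/(np)\big)^{-1/4}.$$

The location of this threshold is classical [15], and part 2 is the usual second-moment argument [16]. The new point is that an estimator valid under all of Assumption 1 attains it, with no upper bound on $\sigma_1(S)$.

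### 4.1 The role of cross-fitting and of the assumptions

**Randomizing the raw data causes shadowing.** If $Y'$ is obtained by permuting or flipping the entries of $Y$, then
$$\|Y'\|\ge\frac{\|Y\|_F}{\sqrt{\min(n,p)}}\ge\frac{\sigma_1(Y)}{\sqrt{\min(n,p)}} .$$
A threshold based on $\|Y'\|$ misses every component below this level, however far it lies above the noise.

**Deflating in sample loses validity.** Let $Y_k$ be the best rank-$k$ approximation of $Y$. The natural deflated rule keeps component $k+1$ when $\sigma_{k+1}(Y)$ exceeds a fixed quantile of $\|\varepsilon\circ(Y-Y_k)\|$.

**Lemma 3.** *Let $n=2$, $S=\theta\mathbf 1_2\mathbf 1_p^\top$ and $N=e_1\eta^\top$, where $\eta$ has independent uniform signs. As $p\to\infty$ and $\theta\to\infty$, both $\sigma_1(Y)/\|\varepsilon\circ Y\|$ and $\sigma_2(Y)/\|\varepsilon\circ(Y-Y_1)\|$ tend to $\sqrt2$ in probability.*

The deflated rule thus reports rank two with probability tending to one, although the rank is one and Assumption 1 holds.

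**Power requires some delocalization.** Take Gaussian noise and the signal $\theta e_1v^\top$, where $v$ has independent uniform signs. Then $Y$ itself has independent symmetric entries. Every estimator valid under Assumption 1 reports rank zero with probability at least $1-\alpha$, whatever the size of $\theta$.

**Validity requires more than mean zero.** This is the argument of Bahadur and Savage [17]. Any law with a finite mean can be given mean zero by moving an arbitrarily small mass far away. Hence an estimator valid for all independent centered noise reports a positive rank with probability at most $\alpha$, for every signal.

## 5 Conclusion

Flipping held-out residuals gives a form of parallel analysis that is valid in finite samples at every rank and is free of shadowing. Validity does not depend on the quality of the predictions, and a simple block predictor is enough for sharp power.

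The constants are not optimized, and the additive term in the threshold will be conservative in moderate dimensions. We have not studied the method empirically. Our benchmark is the noise norm of the matrix as given. Under unequal variances, rescaling can make more components perceptible [11], and it remains open whether a rescaling learned from the data can retain Theorem 1. Noise with dependent signs is another open case.

## Appendix A: Technical proofs

### A.1 Tools

For a fixed $n\times p$ matrix $W$, define
$$F(W)=\mathbb E_\varepsilon\|\varepsilon\circ W\|,\qquad \overline W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.$$
The function $F$ is a norm, and $F(W)\le\|W\|_F$. It is invariant under sign changes of the entries, so it is nondecreasing in each $|W_{ij}|$.

**Fact 1** (convex concentration [18, Theorem 3.24]). Let $x$ have independent coordinates in $[-M,M]$, and let $f$ be convex and $K$-Lipschitz. Then
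$$\mathbb P\big(|f(x)-\mathbb Ef(x)|>KM\sqrt{8t}\big)\le2e^{-t}.$$
If $x$ is also centered and $W$ is fixed, then $\mathbb E\|x^\top W\|\le M\|W\|_F$. So with probability at least $1-2e^{-t}$,
$$\|x^\top W\|\le M\|W\|\big(\sqrt{\operatorname{rank}W}+\sqrt{8t}\big). \tag{3}$$

**Fact 2** ([19], with the standard comparison of signs to Gaussians). If all rows and columns of $W$ have norm at most $b$, then $F(W)\le C(b+\|W\|_{\max}\sqrt{\log d})$.

**Fact 3.** For an $n\times p$ matrix $s$ with nonnegative entries, define
$$\Phi(s)=\inf_{z\in(0,\infty)^d}\ \max_i\big\{1/z_i+(\overline s z)_i\big\}.$$
Let $W$ have independent centered entries, bounded by $M$, with variances $s_{ij}$. Let $b^2$ be the largest row or column sum of $s$. Then
$$\big|\mathbb E\|W\|-\Phi(s)\big|\le C\big(M^{1/2}b^{1/2}\log^{3/4}d+M^{1/3}b^{2/3}\log^{2/3}d+M\log d\big).$$
This combines universality of the norm [20], the two-sided comparison between Gaussian and free models [21], and Lehner's formula [22] in its form for independent entries [23].

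If the maximum in the definition of $\Phi$ equals $t$, then all $z_i\ge1/t$, so $t\ge b^2/t$. Hence $b\le\Phi(s)$. Young's inequality then gives, for $\beta\in(0,1]$,
$$\big|\mathbb E\|W\|-\Phi(s)\big|\le\beta\,\Phi(s)+CML^2/\beta^2. \tag{4}$$

Finally, condition on the data and the split, and apply Fact 1 to $\varepsilon$ for each distinct residual matrix. Except with probability $2(d+1)e^{-L}$,
$$F(R^\lambda)\le\|\varepsilon\circ R^\lambda\|+\sqrt{8L}\,\|R^\lambda\|_{\max}\quad\text{for all }\lambda. \tag{5}$$

### A.2 Proof of Lemma 1

Condition on $S$, $A$ and the split. In each block, mark the $\lceil2L\rceil$ largest entries of $A$, breaking ties by a fixed rule. If the block has fewer entries, mark them all. Let $A^\circ$ be $A$ with the marked entries set to zero, and put $m=\|A^\circ\|_{\max}$.

Let $\Pi$ set to zero the rows that contain a marked entry. There are at most $\ell$ such rows, and $\|\Pi N\|\le\|\eta\circ A^\circ\|$. We may therefore assume $m>0$.

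Given the signs outside a block $B$, its at most $d$ predictions are fixed, and the signs inside $B$ remain independent and uniform. For any one of these predictions, write $D=S-\widehat S$ on $B$. Then $|R_{ij}|=|A_{ij}+\eta_{ij}D_{ij}|$.

**Step 1. The residuals bound $m$.** Choose a block in which $A^\circ$ attains the value $m$. It has $\lceil2L\rceil$ marked entries, all with $A_{ij}\ge m$. For a fixed prediction, each of them satisfies $|R_{ij}|\ge A_{ij}$ with conditional probability at least $1/2$, independently. Take a union bound over the predictions. Except with probability $d\,2^{-2L}\le de^{-L}$,
$$m\le\|R^\lambda\|_{\max}\quad\text{for all }\lambda. \tag{6}$$

**Step 2. A linear lower bound for $F$.** Choose a norming functional $G$ for $F$ at $A^\circ$. Thus $\langle G,A^\circ\rangle=F(A^\circ)$, and $\langle G,W\rangle\le F(W)$ for all $W$. Taking $W=G$ shows that $\|G\|_F\le1$. By sign invariance, we may replace the entries of $G$ by their absolute values. Then
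$$F(R)\ge\sum_{ij}G_{ij}|R_{ij}|\quad\text{for every }R.$$
The matrix $G$ does not depend on $\eta$.

Let $\widetilde D_{ij}$ be $D_{ij}$ clipped to $[-A^\circ_{ij},A^\circ_{ij}]$. We claim that
$$|R_{ij}|\ge A^\circ_{ij}+\eta_{ij}\widetilde D_{ij}.$$
At a marked entry, the right side is zero. At an unmarked entry with $|D_{ij}|\le A_{ij}$, equality holds. In the remaining case the right side is either $0$ or $2A_{ij}$, and it equals $2A_{ij}>0$ only when $|R_{ij}|=A_{ij}+|D_{ij}|$. This proves the claim, and so
$$F(R^\lambda)\ge F(A^\circ)+\sum_B\sum_{(i,j)\in B}G_{ij}\widetilde D_{ij}\eta_{ij}.$$

**Step 3. Control each block separately.** Fix a block and one of its predictions, and condition on the signs outside the block. By Hoeffding's inequality, the inner sum is at least $-m\|G_B\|_F\sqrt{2L}$, except with probability $e^{-L}$. A union bound needs no independence between blocks. Since $\sum_B\|G_B\|_F\le2$, we get, except with probability $4de^{-L}$,
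$$F(A^\circ)\le F(R^\lambda)+m\sqrt{8L}\quad\text{for all }\lambda. \tag{7}$$

**Step 4. Collect the bounds.** By Fact 1, $\|\eta\circ A^\circ\|\le F(A^\circ)+m\sqrt{8L}$, except with probability $2e^{-L}$. Together with (5), (6) and (7), this gives, for every $\lambda$,
$$\|\Pi N\|\le\|\varepsilon\circ R^\lambda\|+3\sqrt{8L}\,\|R^\lambda\|_{\max}.$$
We have $3\sqrt8<9$. The total failure probability is at most $(7d+4)e^{-L}\le8de^{-L}=\alpha$. ∎

### A.3 Proof of Theorem 1

Work on the event of Lemma 1. The columns of $\widehat U_j$ are orthonormal, so
$$\sigma_j(\Pi\widehat U_j)^2=1-\|(I-\Pi)\widehat U_j\|^2\ge1-h_j .$$
Restricting $\Pi Y$ to the top $j$ right singular vectors of $Y$ gives $\sigma_j(\Pi Y)\ge\sigma_j(\Pi\widehat U_j)\,\sigma_j(Y)$. By Weyl's inequality,
$$\sigma_j(S)\ge\sigma_j(\Pi S)\ge\sigma_j(\Pi Y)-\|\Pi N\|\ge\widehat s_j .$$
In particular, $\widehat s_j>0$ implies $j\le r$. ∎

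### A.4 Proof of Lemma 2

In this proof and the next, tail bounds are applied with $t$ equal to a large absolute multiple of $L$. The union bounds in each proof then cost at most $\alpha/2$ in total.

Since $M\sqrt L\le\rho\nu$, Fact 1 lets us assume that
$$\big|\|N\|-\nu\big|\le C\rho\nu\le\nu/2. \tag{8}$$
We evaluate the threshold at the deterministic value $\lambda=4\nu$. If $r=0$, then $\widehat S^\lambda=0$ and the claim is immediate, so let $r\ge1$.

**Step 1. The split preserves the signal subspaces.** For either row group $I$, the matrix $U_I^\top U_I$ is a sum of independent positive semidefinite matrices of norm at most $\delta^2$. Its mean is half the identity. By the matrix Chernoff bound [24], its smallest eigenvalue is at least $1/4$, except with probability $re^{-1/(16\delta^2)}$. The same holds for $V$. Since $\delta^2L\le c^2$, we may assume all four bounds.

Fix a block $I\times J$ and put
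$$P=U_IU_{I^c}^\dagger,\qquad Q=V_JV_{J^c}^\dagger,\qquad S_0=S_{I^cJ^c}.$$
Both $P$ and $Q$ have spectral norm at most $2$ and row norms at most $2\delta$. Moreover,
$$S_{IJ^c}=PS_0,\qquad S_{I^cJ}=S_0Q^\top,\qquad S_{IJ}=PS_0Q^\top .$$

**Step 2. The signal strength cancels.** This step follows the stability analysis of skeleton decompositions [25]. Write $W=Y_{I^cJ^c}=S_0+N_0$ and $K=W^\dagger_\lambda$. Since $\|N_0\|\le\lambda/2$, the matrices $\Pi_1=KW$ and $\Pi_2=WK$ are orthogonal projections of rank at most $r$. Also $\|K\|\le1/\lambda$, so $\|KS_0\|$ and $\|S_0K\|$ are at most $3/2$. The identity
$$S_0KS_0-S_0=(WKW-W)+N_0-N_0\Pi_1-\Pi_2N_0+N_0KN_0$$
shows that $\|S_0KS_0-S_0\|\le3\lambda$.

Expanding (1) and using $K=\Pi_1K\Pi_2$ gives $\widehat S^\lambda_{IJ}-S_{IJ}=H_1\Gamma H_2^\top$, where
$$H_1=\big[P,\ \lambda^{-1}N_{IJ^c}\Pi_1\big],\qquad H_2=\big[Q,\ \lambda^{-1}N_{I^cJ}^\top\Pi_2\big],\qquad
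\Gamma=\begin{pmatrix}S_0KS_0-S_0&\lambda S_0K\\\lambda KS_0&\lambda^2K\end{pmatrix}.$$
Here $\|\Gamma\|\le7\lambda$ and $\|H_1\|,\|H_2\|\le3$.

**Step 3. The error is spread out.** The projections $\Pi_1,\Pi_2$ depend only on $W$, so they are independent of $N_{IJ^c}$ and $N_{I^cJ}$. Apply (3) conditionally on $W$, on the event $\|N_0\|\le\lambda/2$. It shows that all rows of $H_1$ and $H_2$ have norm at most $C\rho$.

Consequently, all rows and columns of $D=S-\widehat S^\lambda$ have norm at most $C\rho\nu$, and $\|D\|_{\max}\le C\rho^2\nu$.

**Step 4. Flip the error.** The matrix $\varepsilon$ is independent of $D$. Facts 1 and 2 give
$$\|\varepsilon\circ D\|\le C(\rho\nu+\rho^2\nu\sqrt L)\le C\rho\nu.$$
Since $R^\lambda=N+D$, we also have $\sqrt L\,\|R^\lambda\|_{\max}\le M\sqrt L+C\rho^2\nu\sqrt L\le C\rho\nu$. Substituting these bounds into the definition of $\widehat\tau$ proves the lemma. ∎

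### A.5 Proof of Theorem 2

**Step 1. The threshold.** The matrices $N$ and $\varepsilon\circ N$ have the same variances and the same bound $M$. The hypothesis gives $ML^2\le\rho\nu L^{3/2}\le c\gamma^3\nu$. Apply (4) to both matrices with $\beta=\gamma/20$. For small $c$, this yields $\mathbb E\|\varepsilon\circ N\|\le(1+\gamma/4)\nu$. By Fact 1, Lemma 2 and (8),
$$\widehat\tau\le(1+\gamma/4+C\rho)\nu\le(1+\gamma)\|N\|.$$

**Step 2. Powers of the noise.** Let $\mathcal U=\operatorname{diag}(U,V)\in\mathbb R^{d\times2r}$. Fix $i\le d$ and put $x=\overline Ne_i$. Let $\overline N_{(i)}$ be $\overline N$ with row and column $i$ set to zero. It is independent of $x$ and has norm at most $\|N\|$. Splitting each walk from $i$ at its last visit to $i$ gives
$$e_i^\top\overline N^{\,k}=(\overline N^{\,k})_{ii}\,e_i^\top+\sum_{a=0}^{k-1}(\overline N^{\,a})_{ii}\;x^\top\overline N_{(i)}^{\,k-1-a}.$$
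Apply (3) conditionally on $\overline N_{(i)}$, with $t=CL+b$ for the power $b$. The failure probabilities are summable over $i$ and $b\ge0$. Using (8), we obtain, for all $i$ and $b$,
$$\|x^\top\overline N_{(i)}^{\,b}\,\mathcal U\|\le C\rho\sqrt{b+1}\,\|N\|^{b+1}.$$
Since $\|e_i^\top\mathcal U\|\le\delta\le\rho$, it follows that
$$\|e_i^\top\overline N^{\,k}\mathcal U\|\le C\rho\,(k+1)^{3/2}\|N\|^k\quad\text{for all }i\text{ and all }k\ge0. \tag{9}$$

**Step 3. Perceptible singular vectors are delocalized.** We use a Neumann series, as in [26]. Let $j=r_{2\gamma}$, and assume $j\ge1$, since otherwise there is nothing to prove. Stack the top $j$ left and right singular vectors of $Y$ into $X\in\mathbb R^{d\times j}$. Then $\|X\|=\sqrt2$ and $\overline YX=X\Lambda$, where $\Lambda=\operatorname{diag}(\sigma_1(Y),\dots,\sigma_j(Y))$.

The matrix $Z=\overline SX\Lambda^{-1}=X-\overline NX\Lambda^{-1}$ has norm at most $3$, and $Z=\mathcal U\mathcal U^\top Z$. Iterating the relation $X=Z+\overline NX\Lambda^{-1}$ gives
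$$X=\sum_{k\ge0}\overline N^{\,k}Z\Lambda^{-k}.$$
By (9), every row of $X$ has norm at most
$$C\rho\sum_{k\ge0}(k+1)^{3/2}(1+2\gamma)^{-k}\le C\rho\gamma^{-5/2}.$$

**Step 4. Selection.** Step 3 gives $h_j\le CL\rho^2\gamma^{-5}\le\gamma/4$ for small $c$. Therefore
$$\sigma_j(Y)\sqrt{1-h_j}\ge(1+2\gamma)(1-\gamma/4)\|N\|>(1+\gamma)\|N\|\ge\widehat\tau,$$
and so $\widehat r\ge j$. ∎

### A.6 Proof of Theorem 3

Let $s_{ij}=\mathbb EN_{ij}^2$, $\phi=\Phi(s)$ and $\beta=\gamma/20$. By (4) and Fact 1, except with probability $2e^{-L}$,
$$\|N\|\le(1+\beta)\phi+CML^2/\beta^2. \tag{10}$$
We may assume that $\phi>C_1ML^2/\beta^2$ for a large absolute constant $C_1$. Otherwise (10) already proves the theorem.

**Step 1. Unbiased lower bounds for the squared residuals.** Fix a block and one of its predictions. Let $\widetilde D_{ij}$ be $D_{ij}$ clipped to $[-M,M]$. Since $|N_{ij}|\le M$, clipping does not increase $|N_{ij}+D_{ij}|$. Define
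$$\xi_{ij}=\frac{s_{ij}}{s_{ij}+\widetilde D_{ij}^2}\,(N_{ij}+\widetilde D_{ij})^2,$$
with $\xi_{ij}=0$ if $s_{ij}=0$. Then $0\le\xi_{ij}\le\min(R_{ij}^2,4M^2)$. Given the split and the data outside the block, these variables are independent with means $s_{ij}$. Let $\xi^\lambda$ be the full matrix associated with $R^\lambda$.

**Step 2. A short deterministic list of test vectors.** Start from $z^0=0\in\mathbb R^d$. Stop at the first $T$ for which $\max_i(\overline sz^T)_i>(1-2\beta)\phi$. For $k<T$, set
$$z_i^{k+1}=\frac1{(1-\beta)\phi-(\overline sz^k)_i}.$$
These vectors are coordinatewise nondecreasing in $k$, and their entries are at most $1/(\beta\phi)$.

By the definition of $\Phi$, some $i$ satisfies $1/z_i^{k+1}+(\overline sz^{k+1})_i\ge\phi$. Equivalently, $(\overline sz^{k+1})_i\ge(\overline sz^k)_i+\beta\phi$. All coordinates of $\overline sz^k$ lie in $[0,\phi]$ before the stopping time, so $T\le d/\beta+1$.

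**Step 3. Concentration on this list.** Each $(\overline{\xi^\lambda}z^k)_i$ is a sum of contributions from two blocks. Fix one contribution and one prediction for its block. Conditionally on the data outside that block, the contribution is a sum of independent variables in $[0,b]$, where $b=4M^2/(\beta\phi)$. Let $\mu$ be its mean. By Chernoff's bound, except with probability $e^{-t}$, it is at least
$$\mu-\sqrt{2b\mu t}\ge(1-\beta/2)\mu-bt/\beta .$$
There are at most $Cd^3/\beta$ choices of $i$, $k$, block and prediction. Taking $t=C(L+\log(1/\beta))$ makes the total failure probability at most $\alpha/2$. For large $C_1$ we have $2bt/\beta\le\beta\phi/2$. Hence
$$(\overline{\xi^\lambda}z^k)_i\ge\min\{(\overline sz^k)_i,\phi\}-\beta\phi\quad\text{for all }\lambda,\ i\text{ and }k\le T. \tag{11}$$

**Step 4. Comparison.** We claim that (11) implies $\Phi(\xi^\lambda)\ge(1-3\beta)\phi$. Suppose instead that some positive vector $w$ satisfies
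$$1/w_i+(\overline{\xi^\lambda}w)_i\le(1-3\beta)\phi\quad\text{for all }i.$$
If $k<T$ and $z^k\le w$, then (11) gives $(\overline sz^k)_i\le(1-2\beta)\phi-1/w_i$, and so $z^{k+1}\le w$. By induction, $z^T\le w$. The stopping rule and (11) now give an $i$ with $(\overline{\xi^\lambda}w)_i>(1-3\beta)\phi$, a contradiction.

**Step 5. Conclusion.** By monotonicity, $F(R^\lambda)\ge F(\sqrt{\xi^\lambda})$, with the root taken entrywise. Apply (4) to $\varepsilon\circ\sqrt{\xi^\lambda}$, conditionally on the data and the split. With (5), this gives
$$\widehat\tau\ge\min_\lambda F(R^\lambda)\ge(1-4\beta)\phi-CML^2/\beta^2 .$$
Since $(1+\beta)/(1-4\beta)\le1+\gamma$, the stated bound follows from (10). The total failure probability is at most $\alpha/2+(2d+4)e^{-L}\le\alpha$. The last assertion of the theorem holds because $\sigma_{r+1}(Y)\le\|N\|$. ∎

### A.7 Proof of Corollary 1

Here $L\asymp\log d$. For part 1, condition on $(S,A)$, so that $M=\|N\|_{\max}$ and $\nu=F(A)$. By Fact 1 and (2), $\nu\ge\|N\|/2$ with probability tending to one. Hence $\rho L^{3/2}\to0$ in probability, and $\rho$ is a function of $(S,A)$. Now apply Theorem 1, and apply Theorem 2 conditionally with $\min(\gamma/2,1)$ in place of $\gamma$.

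For part 2, the hypothesis gives $ML^2/\nu\to0$, and Fact 1 gives $\|N\|/\nu\to1$ in probability. Apply Theorems 2 and 3 with an arbitrarily small fixed $\gamma$. ∎

### A.8 Proof of Proposition 1

**Part 1.** Condition (2) holds, and $\|N\|/\sqrt n\to1+\sqrt y$. It suffices to work along subsequences on which each $\sigma_i(S)/\sqrt n$ has a limit $\theta_i\in(y^{1/4},\infty]$. By Corollary 1, we only need a fixed $\gamma>0$ with $\mathbb P(r_\gamma=r)\to1$.

Let $q$ of the limits be infinite. If $q=r$, Weyl's inequality suffices. Otherwise rotate $S$ to diagonal form, which preserves the law of the singular values of $Y$. Partition $Y$ with a leading $q\times q$ block $Y_{11}$, which is empty if $q=0$. Then $\|Y_{11}^{-1}\|=o_P(n^{-1/2})$, and the other blocks have norm $O_P(\sqrt n)$.

Block elimination multiplies $Y$ on both sides by matrices of the form $I+o_P(1)$ and produces
$$\operatorname{diag}\big(Y_{11},\ Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}\big).$$
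The second block equals $Y_{22}+o_P(\sqrt n)$ in spectral norm. The matrix $Y_{22}$ is a Gaussian matrix plus finitely many convergent spikes. By [15], a spike of normalized size $\theta>y^{1/4}$ produces a normalized singular value converging to $(1+y+\theta^2+y/\theta^2)^{1/2}$. This limit exceeds $1+\sqrt y$. Taking $\theta=\theta_r$ proves the claim.

**Part 2.** Let $\mathcal L$ be the likelihood ratio of the model with the random added spike to the model with signal $S_0$. Let $(u',v')$ be an independent copy of $(u,v)$, and let $g$ be standard normal. Using $\cosh x\le e^{x^2/2}$ twice,
$$\mathbb E\mathcal L^2=\mathbb Ee^{\theta^2\langle u,u'\rangle\langle v,v'\rangle}\le\mathbb Ee^{\theta^4\langle u,u'\rangle^2/(2p)}=\mathbb Ee^{g\theta^2\langle u,u'\rangle/\sqrt p}\le\mathbb Ee^{g^2\theta^4/(2np)}=\Big(1-\frac{\theta^4}{np}\Big)^{-1/2}.$$
By Cauchy–Schwarz, the probability in question is at most $\sqrt{\alpha\,\mathbb E\mathcal L^2}$. ∎

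### A.9 Proof of Lemma 3

Let $\bar\eta$ be the average of the signs. Use the basis $u=(1,1)^\top/\sqrt2$, $u'=(1,-1)^\top/\sqrt2$. In this basis, $YY^\top/p$ has diagonal entries $2\theta^2+2\theta\bar\eta+\frac12$ and $\frac12$, and off-diagonal entry $\theta\bar\eta+\frac12$.

Its lower eigenvector $w$ therefore makes an angle $O(|\bar\eta|/\theta+\theta^{-2})$ with $u'$. It follows that $w^\top Y=\eta^\top/\sqrt2+o_P(1)$, uniformly over the entries. So all entries of the rank-one matrix $Y-Y_1=ww^\top Y$ have magnitude $\frac12+o_P(1)$, and $\sigma_2(Y)=(1+o_P(1))\sqrt{p/2}$.

After independent flips, the two rows are asymptotically orthogonal. Hence $\|\varepsilon\circ(Y-Y_1)\|=(1+o_P(1))\sqrt p/2$. Likewise, $\sigma_1(Y)=(1+o(1))\theta\sqrt{2p}$ and $\|\varepsilon\circ Y\|=(1+o_P(1))\theta\sqrt p$. ∎
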